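# The Complexity of Counterfactual Robustness under $\ell_p$ Model Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how hard it is to decide whether some change of $\ell_p$ norm at most $\delta$ to the parameters of a ReLU network invalidates a counterfactual explanation. Marzari, Leofante, Cicalese and Farinelli proved that this problem is NP-complete when each parameter ranges over its own interval, that is, for $p=\infty$. We prove that for every rational $p\in[1,\infty)$ it is complete for the existential theory of the reals, $\exists\mathbb R$. This holds with two hidden layers, one fixed input and no weight sharing. Unconditionally, an invalidating model may need superpolynomially many bits. For fully connected networks and $p\in\{1,2\}$, the problem is $\exists\mathbb R$-complete in general and NP-complete at bounded depth. Finally, for every $p\in[1,\infty]$, the largest tolerable shift is NP-hard to approximate within a factor exponential in the instance size.

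## 1 Introduction

A counterfactual explanation (CFX) tells the subject of an automated decision what would have to change for the decision to go the other way [19]. An applicant who is refused a loan by a neural network may learn, say, that a higher income would have secured it. Acting on such advice takes time, and the bank may update its network in the meantime. The advice is only useful if it survives the update.

*Plausible Model Shifts* (PMS) [17, 9] formalize an update as a change of the parameter vector of $\ell_p$ norm at most $\delta$. Marzari et al. [11] proved that deciding whether such a shift invalidates a CFX is NP-complete. Although PMS are defined for all $p$, their proof concerns independent intervals, which is the case $p=\infty$. It does not cover the Euclidean distance, or any other norm under which the parameters share a budget.

We show that a shared budget changes the answer. In §4 we raise the lower bound from NP to $\exists\mathbb R$ for every rational $p\in[1,\infty)$, with a matching upper bound. Thus $p=\infty$ is the only one of these norms for which the problem lies in NP, unless $\mathrm{NP}=\exists\mathbb R$. In §5 we turn to fully connected networks and find that, for $p\in\{1,2\}$, the complexity depends on whether the depth is bounded. In §6 we strengthen the theorem of [11] in its own setting as well: for all $p\in[1,\infty]$, even an exponentially rough estimate of the largest tolerable shift is NP-hard to obtain. The resulting classification is as follows.

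| Networks | $p=\infty$ | $p\in\{1,2\}$ | other rational $p>1$ |
|---|---|---|---|
| Arbitrary (two hidden layers suffice) | NP-complete | $\exists\mathbb R$-complete | $\exists\mathbb R$-complete |
| Fully connected | NP-complete | $\exists\mathbb R$-complete | NP-hard, in $\exists\mathbb R$ |
| Fully connected, at most $L$ hidden layers ($L\ge2$ fixed) | NP-complete | NP-complete | NP-hard, in $\exists\mathbb R$ |

## 2 Related Work

Robust CFXs under PMS have been generated by continuous optimization [17] and by mixed-integer linear programming (MILP) over interval networks [9]. The complexity of the underlying check was first studied in [11], building on the reduction of Katz et al. [10]. The extended version [12] also establishes NP-hardness. Evans and Tanner [4] study formulas and bounds for minimal weight perturbations. Other hardness results keep the parameters fixed and search over inputs. They include the inapproximability of adversarial distortion [21] and of CFXs [2], and the hardness of deciding whether a shallow network takes a positive value [5, 6]. Our §6 borrows the use of homogeneous networks from the latter works.

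Training neural networks is $\exists\mathbb R$-complete [1, 3]. There, the same weights must fit many data points. The result closest to ours is due to Wurm [22], who proves $\exists\mathbb R$-completeness of verification when the parameters range over boxes. That construction reads one parameter on several edges. In our setting there is one input and each parameter is used once, so boxes give a problem in NP and the algebraic hardness must come from the norm.

Our reductions start from a theorem of Schaefer and Štefankovič [16]. The idea of proving $\exists\mathbb R$-hardness through Taylor expansions at small scales appears in Miltzow and Schmiermann [13]. Measuring a perturbation relative to the norm of the preceding layer is standard, and also underlies the all-layer margin [20].

## 3 Background

**Classification model.** Networks are layered. Each neuron reads a set of neurons of the preceding layer and has its own weights and bias. Hidden neurons output $z_+=\max\{z,0\}$, where $z$ is their pre-activation. The pre-activation of the output neuron is the *score* $f_\theta(x)$, and $x$ is accepted if $f_\theta(x)\ge0$. This corresponds to the threshold $0.5$ after a sigmoid.

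A network is *fully connected* if every neuron reads the whole preceding layer. Shifts preserve the architecture: an edge of weight zero can be shifted, but an absent edge cannot. Instances consist of rationals in binary, and $N$ denotes their bit length.

**Robustness to model shifts.** Fix $p\in[1,\infty]$ and let $1/p+1/q=1$.

**Definition 1** (after [9, 11]). A *realization* of the set of PMS $\Delta_\delta$ is a parameter vector $\theta'$ with $\|\theta'-\theta\|_p\le\delta$. Given an accepted input $x'$, a *witness* is a realization with $f_{\theta'}(x')<0$. We call $x'$ *$\Delta_\delta$-robust* if there is no witness. Its *maximum shift* is $\delta^*=\inf\{\|\theta'-\theta\|_p: f_{\theta'}(x')<0\}$.

Suppose a neuron reads the activations $h$. By Hölder's inequality and its equality case, the least $\ell_p$ norm of a change to its parameters that moves its pre-activation by $r$ is

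$$|r|\,/\,\|(h,1)\|_q.\tag{1}$$

**The class $\exists\mathbb R$.** This class consists of the problems that reduce in polynomial time to deciding whether a Boolean combination of integer polynomial equations and inequalities has a real solution. One has $\mathrm{NP}\subseteq\exists\mathbb R\subseteq\mathrm{PSPACE}$, and the first inclusion is conjectured to be strict [15].

## 4 Checking Robustness is as Hard as Real Algebra

We study the problem of [11], with the norm made explicit and the threshold absorbed into the output bias.

> **Distinct-Realizations Problem** ($\mathrm{DRP}_p$)
>
> **Input:** a network with parameters $\theta$, an input $x'$ and a radius $\delta>0$.
>
> **Output:** yes $\iff$ there are realizations $\theta_1,\theta_2$ with $f_{\theta_1}(x')<0\le f_{\theta_2}(x')$.

If $x'$ is accepted, as it is in all our reductions, the answer is yes exactly when $x'$ is not $\Delta_\delta$-robust.

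For $p=\infty$, formula (1) says that a vector $z$ of pre-activations is attainable if and only if $|z_v-w_v\cdot h-b_v|\le\delta(1+\|h\|_1)$ for each neuron $v$. Here $w_v,b_v$ are the parameters of $v$, and $h$ lists the activations it reads. These constraints are linear once the active ReLUs are guessed. This is essentially the MILP encoding used in [9], and it places $\mathrm{DRP}_\infty$ in NP. The other norms behave differently.

**Theorem 1.** *For every rational $p\in[1,\infty)$, $\mathrm{DRP}_p$ is $\exists\mathbb R$-complete. Hardness holds for networks with one input neuron and two hidden layers, at the accepted input $x'=0$.*

*Proof sketch.* We reduce from deciding whether a form $P=\sum_j\pm\ell_j^d$ takes a negative value, where the $\ell_j$ are linear. Large output weights force a cheapest witness to switch off the second hidden layer. By (1), its cost is then an explicit function of the first-layer activations.

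The denominators in (1) are the source of nonlinearity. We prove that nonnegative combinations of the available costs realize any prescribed finite list of rational Taylor coefficients, apart from the constant term. This gives gadgets of constant size with cost $\text{const}\pm x^d+2x^{d+2}+\cdots$. A shift can also tamper with the links between gadgets, but the term of degree $d+2$ outweighs what it gains by doing so. The total cost therefore falls below $\delta^p$ exactly when $P$ is negative somewhere. The full proof is in §A.1 and §A.2. ∎

In particular, unless $\mathrm{NP}=\exists\mathbb R$, there is no exact polynomial-time translation of $\mathrm{DRP}_p$ into MILP feasibility for these $p$. Without any complexity assumption, the construction also rules out using the shifted model itself as a short certificate. (For the related issue of certificate length in input-space verification, see [14].)

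**Corollary 2.** *For every rational $p\in[1,\infty)$ there are a constant $c>0$ and arbitrarily large non-robust instances with two hidden layers in which every rational witness has at least $2^{N^c}$ bits.*

The proof is in §A.3.

## 5 Robustness of Fully Connected Networks

The gadgets of Theorem 1 let different neurons read different sets of predecessors. In a fully connected network, all neurons of a layer have the same denominator in (1). For the two most common finite norms, depth makes up for this restriction.

**Theorem 3.** *Let $p\in\{1,2\}$ and restrict $\mathrm{DRP}_p$ to fully connected networks.*

1. *The problem is $\exists\mathbb R$-complete.*
2. *For each fixed $L\ge2$, it is NP-complete on networks with at most $L$ hidden layers.*

*Proof sketch.* For $p=2$, a pair of layers has minimum cost only when the activations of the first layer lie on the unit sphere. Affine changes of coordinates between such pairs impose a system of quadratic equations. For $p=1$, each layer contributes the reciprocal of an affine function, and sums of these reproduce $P$ up to higher-order terms. At bounded depth, the problem involves only a bounded number of quadratic equations besides linear constraints. The full proof is in §A.4. ∎

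## 6 Approximating the Maximum Shift is Hard

One might settle for a certified radius that is smaller than the true one. An *$\alpha$-approximation* returns a number in $[\delta^*/\alpha,\delta^*]$.

**Theorem 4.** *There is $c>0$ such that, for every $p\in[1,\infty]$, computing a $2^{cN}$-approximation of $\delta^*$ is NP-hard. This holds for fully connected networks with two hidden layers and all parameters in $\{-1,0,1\}$. On these networks, $\mathrm{DRP}_p$ is strongly NP-hard.*

*Proof.* Take a 3-CNF formula in the variables $x_i$, with three distinct variables in each clause. The first hidden layer has a neuron with activation $a_\lambda$ for each literal $\lambda$, and one more with activation $s$. All its parameters are zero. The remaining layers compute the score $1+g$, where

$$g=\sum_i\big[(a_{x_i})_+-(a_{x_i}-a_{\neg x_i})_+\big]+\sum_{\text{clauses }C}\Big(s-\sum_{\lambda\in C}a_\lambda\Big)_+-s_+ .$$

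Unused edges have weight zero. Let $W$ be the largest width of a layer, and let the input be $x'=X=4^r$ with $r\ge1$.

Suppose the formula is satisfiable. Raise the input weights of $s$ and of the true literals to $2/X$. The score becomes $-1$, so $\delta^*\le 2W/X$.

Suppose it is unsatisfiable. We first show that $g\ge0$ for all nonnegative activations. For each variable, make true a literal of larger activation. Some clause $C$ is then false, so $\sum_{\lambda\in C}a_\lambda\le\sum_i\min\{a_{x_i},a_{\neg x_i}\}$. The right-hand side is the first sum in $g$. That sum and the term of $C$ add up to at least $s$, as required.

Now move every parameter by at most $\delta=1/(4W\sqrt X)$. The first-layer activations sum to at most $S=2WX\delta=\sqrt X/2$. Given these activations, the shift changes each second-layer activation by at most $\delta(1+S)$, and leaves it at most $2(1+S)$. The score thus differs from $1+g$ by at most

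$$W\delta(1+S)+\delta\big(1+2W(1+S)\big)\le4W\delta(1+S)\le1 .$$

Hence $\delta^*\ge1/(4W\sqrt X)$ for every $p$.

The two bounds differ by the factor $2^r/(8W^2)$. If the network has bit length $N_0$, then $N=N_0+O(r)$. Taking $r$ to be a sufficiently large constant multiple of $N_0$ proves the first claim. Taking $16W^2\le2^r<32W^2$ and the radius $2W/X$ proves the second. ∎

The factor is optimal up to the constant $c$. Indeed, on these networks one can compute $\Lambda=2^{O(N)}$ that bounds both the score and its Lipschitz constant on the unit ball around $\theta$. Then $f_\theta(x')/\Lambda\le\delta^*\le f_\theta(x')$, where the upper bound comes from shifting the output bias. For $p=\infty$ the depth is optimal too, since with one hidden layer the activations vary independently and interval propagation is exact.

## 7 Conclusions

The NP-completeness of checking a CFX against interval shifts becomes $\exists\mathbb R$-completeness under every finite rational $\ell_p$ norm. In every $\ell_p$ norm, the maximum shift is hard to approximate within an exponential factor. These are worst-case statements, and they do not conflict with sampling guarantees such as those of [8, 11], which tolerate a small fraction of invalidating models. We have not determined the exact complexity of fully connected networks for $p\notin\{1,2,\infty\}$. We also leave open whether Theorem 1 holds with weights of constant magnitude.

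## A Supplementary Material

Throughout, $p=m/n\ge1$ is a fixed rational.

### A.1 Tools shared by the reductions

**Lemma 5.** *For a fixed integer $e\ge1$, any nonnegative rational can be written in polynomial time as a (possibly empty) sum of $e$-th powers of positive rationals.*

*Proof.* Given $a/b$, expand $ab^{e-1}$ in base $2^e$ and divide by $b^e$. The $i$-th digit contributes fewer than $2^e$ copies of $(2^i/b)^e$. ∎

By [16, Proposition 2.6, first level], it is $\exists\mathbb R$-complete to decide whether an integer polynomial $g$ of degree at most 9 takes a negative value at some real point. We put $g$ in a convenient form.

**Lemma 6.** *Fix an even $d\ge10$. From such a $g$ one can compute in polynomial time a representation*

$$P(\xi):=\kappa\,\xi_1^d\,g(\xi_2/\xi_1,\dots,\xi_k/\xi_1)=\sum_j\sigma_j\ell_j(\xi)^d ,$$

*where $\kappa\in(0,1]$, $\sigma_j=\pm1$, and the $\ell_j$ are rational linear forms with $|\ell_j(\xi)|\le\|\xi\|_\infty$ and $\ell_j=\xi_j$ for $j\le k$. The form $P$ takes a negative value if and only if $g$ does.*

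*Proof.* Apply the polarization identity

$$y_1\cdots y_d=\frac1{2^dd!}\sum_{\epsilon\in\{\pm1\}^d}\epsilon_1\cdots\epsilon_d\Big(\sum_i\epsilon_iy_i\Big)^d$$

to each monomial of the homogenization. Absorb the absolute values of the coefficients into the linear forms by Lemma 5. Divide all forms by a large common integer, and add the terms $\xi_j^d-\xi_j^d$. The last claim holds because $d$ is even and the points with $\xi_1\ne0$ are dense. ∎

We describe our networks through an intermediate object. A *scheme* of depth $L$ has layers $1,\dots,L$ of ReLU neurons, called *states*, on the single input $0$. It also has a list of *tests*. A test on layer $l\in\{0,\dots,L\}$ reads a set of states of that layer (none if $l=0$) and carries a rational affine function $A$ of their activations. On each layer $l\ge1$, one test whose function is a positive constant is designated as the *guard*. The scheme is *dense* if every test reads all states of its layer and every state reads all states of the preceding layer.

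Assign an arbitrary real $z_v$ to each state and put $h=z_+$. For a state or test $v$, let $h_{[v]}$ list the activations it reads, and define

$$H_v=\|(h_{[v]},1)\|_q,\qquad \rho_v=\begin{cases}|z_v-w_v\cdot h_{[v]}-b_v|&\text{for a state,}\\ A(h_{[v]})_+&\text{for a test.}\end{cases}$$

We call $w_v\cdot h_{[v]}+b_v$ the *nominal* pre-activation of a state. The *cost* of $v$ is $(\rho_v/H_v)^p$, and $F(z)$ is the sum of all costs. Given a base point $h^0\ge0$, put $Z(\eta)=\{z:\|z_+-h^0\|_\infty\le\eta\}$.

**Lemma 7** (Budget-gadget). *Given a scheme and rational $h^0\ge0$, $\eta>0$, $\gamma\ge0$, one can build in polynomial time a radius $\delta\ge1$ and a network with $L+1$ hidden layers that accepts $x'=0$, such that:*

*(a) if $F(z)<\gamma$ for some $z\in Z(\eta/2)$, then there is a witness;*

*(b) for every witness $\theta'$, some $z\in Z(\eta)$ satisfies $F(z)-\gamma<\|\theta'-\theta\|_p^p-\delta^p\le0$.*

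*If the scheme is dense, the network is fully connected.*

*Proof.* **Enlarging the scheme.** For each state $i$, add two tests that read its whole layer, with $A=K(\pm(h_i-h_i^0)-\eta/2)$. They cost nothing on $Z(\eta/2)$. Let $V_0$ be the number of states. If $t=\|h-h^0\|_\infty>\eta$, one of the new tests has

$$\frac{\rho_v}{H_v}\ge\frac{Kt/2}{1+\|h^0\|_1+V_0t}\ge\frac{K\eta/2}{1+\|h^0\|_1+V_0\eta}.$$

Choose $K$ to make this at least $\gamma+1$.

Next choose an integer $T\ge\gamma+1$ and set $\delta=T^n$, so that $\delta^p=T^m$. Write $\delta^p-\gamma-1=\sum_j r_j^m$ by Lemma 5, and add tests on layer $0$ with $A=r_j^n$. The cost $\tilde F$ of the enlarged scheme satisfies

$$\tilde F+1-\delta^p\ge F-\gamma.\tag{2}$$

Equality holds on $Z(\eta/2)$, and the left-hand side is positive outside $Z(\eta)$.

**The network.** Turn each test on layer $l$ into a ReLU neuron of layer $l+1$ with pre-activation $A$. Put an output neuron with bias $1$ in layer $L+2$. We count it as a guard with $\rho_v=H_v=1$. Give each guard an edge of weight $M$, to be fixed below, from every test neuron of the preceding layer. If the scheme is dense, add all missing edges with weight zero. These edges leave test neurons or the input. The unshifted score is at least $1$.

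**Proof of (a).** Using (1), move the pre-activation of each state to $z_v$ and that of each test neuron to $\min\{A,0\}$. All test neurons output zero, so they affect no later pre-activation or norm. Lower the output bias by $1+\varepsilon$. The $p$-th power of the norm of this shift is $\tilde F(z)+(1+\varepsilon)^p$, which is below $\delta^p$ for small $\varepsilon>0$.

**Proof of (b).** Let $z$ list the pre-activations of the states under a witness $\theta'$. Let $s_l$ be the total activation of the test neurons in layer $l$, with $s_0=s_{L+2}=0$. Let $a_l$ be $1$ plus the total activation of the states in layer $l$.

We first bound these quantities independently of $M$. Let $V$ be the number of neurons, let $W\ge1$ bound the absolute values of the coefficients of the enlarged scheme, and put $B=1+V(W+\delta)$. No parameter moves by more than $\delta$. Hence $a_{l+1}$, and $\rho_v$ for each $v$ in layer $l+1$, are at most $B(a_l+s_l)$.

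Require $M\ge2B+2\delta$. If $s_l\ge a_l$ for some $l$, the guard in layer $l+1$ has pre-activation at least

$$Ms_l-\delta(a_l+s_l)\ge2Bs_l\ge a_{l+1}.$$

The inequality $s_l\ge a_l$ then propagates through the hidden layers and makes the score positive, a contradiction. So $s_l<a_l\le(2B)^l$ for all $l$.

Let $A_{\min}\le1$ be the least guard constant, and put $R=(2B)^{L+2}/A_{\min}$ and $c_v=\rho_v/H_v$. For $v$ in layer $l+1$ we have $c_v\le\rho_v\le R$ and $1\le H_v+s_l\le R$. For guards we also have $c_v\ge1/R$.

Let $c_v'$ be the norm of the change to the parameters of $v$. Let $\chi_v$ be $1$ for guards and $0$ otherwise, and put $s=\sum_ls_l$. The denominator in (1) is at most $H_v+s_l$, and a test neuron in layer $l+1$ has pre-activation at most $s_{l+1}$. Therefore

$$c_v'\ge\frac{\rho_v+\chi_vMs_l-s_{l+1}}{H_v+s_l}\ge c_v-Rs+\chi_v\frac{Ms_l}{R}.$$

The first inequality is strict for the output neuron, since the score is negative. By convexity, $(c_v')^p\ge c_v^p+pc_v^{p-1}(c_v'-c_v)$, where $c_v^0=1$. Each of the layers $1,\dots,L+1$ is followed by a guard, so summing over $v$ gives

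$$\|\theta'-\theta\|_p^p>\tilde F(z)+1+ps\,(MR^{-p}-VR^p).$$

Require also $M\ge VR^{2\lceil p\rceil}$, a number of polynomial bit length. Then $\tilde F(z)+1-\delta^p<\|\theta'-\theta\|_p^p-\delta^p\le0$. Thus $z\in Z(\eta)$, and (2) gives (b). ∎

### A.2 The proof of Theorem 1

Fix $D\ge2$. For a function $\varphi$ that is smooth near $0$, let $\mathcal T\varphi\in\mathbb R^D$ list its Taylor coefficients of degrees $1,\dots,D$. For $p>1$, rational $\beta>0$ and $\epsilon\in\{0,1\}$, define

$$\psi_{\beta,\epsilon}(x)=(1+x)^{\epsilon p}\left(\frac{1+\beta(1+x)^q}{1+\beta}\right)^{1-p}.$$

By the binomial series, $\mathcal T\psi_{\beta,\epsilon}$ is rational.

**Lemma 8.** *Let $p>1$. There is a finite set $\mathcal B$ of positive rationals such that every vector of $\mathbb Q^D$ is a nonnegative rational combination of the vectors $\mathcal T\psi_{\beta,\epsilon}$ with $\beta\in\mathcal B$ and $\epsilon\in\{0,1\}$.*

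*Proof.* Suppose a nonzero linear functional is nonnegative on $\mathcal T\psi_{\beta,\epsilon}$ for all rational $\beta>0$ and both $\epsilon$. Substitute $1+x=e^{s/q}$. By the chain rule, the functional becomes evaluation at $s=0$ of a nonzero operator $\mathcal L=\sum_{i=1}^D\lambda_i(d/ds)^i$.

Since $p/q=p-1$, the function $\psi_{\beta,\epsilon}$ becomes a positive multiple of $g_\epsilon(s+\log\beta)$, where

$$g_0(s)=(1+e^s)^{1-p},\qquad g_1(s)=g_0(-s).$$

The numbers $\log\beta$ are dense, so $\mathcal Lg_0\ge0$ and $\mathcal Lg_1\ge0$ on $\mathbb R$. The function $g_0$ decreases from $1$ to $0$, and all its derivatives vanish at $\pm\infty$. Hence

$$\int_{\mathbb R}\mathcal Lg_0=-\lambda_1,\qquad\int_{\mathbb R}\mathcal Lg_1=\lambda_1.$$

Both integrals are nonnegative, so both vanish, and $\mathcal Lg_0=0$ identically. For $s<0$ we have $g_0(s)=\sum_{j\ge0}\binom{1-p}{j}e^{js}$, and no coefficient is zero. Thus $\sum_i\lambda_ij^i=0$ for all $j\ge0$. This forces $\mathcal L=0$, a contradiction.

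The convex cone generated by the vectors $\mathcal T\psi_{\beta,\epsilon}$ therefore lies in no half-space, so it equals $\mathbb R^D$. By Carathéodory's theorem, each of the $2D$ signed unit vectors is a nonnegative combination of linearly independent generators. The coefficients are then rational. Let $\mathcal B$ collect the values of $\beta$ used. ∎

**Lemma 9** (Power-gadget). *Let $p\ge1$, and let $\pi$ be a rational polynomial of degree at most $D$ with $\pi(0)=0$. There are $K$ first-layer states and tests on them, of total cost $G$, and rational affine maps $\iota:\mathbb R\to\mathbb R^K$ and $\mu:\mathbb R^K\to\mathbb R$, such that:*

*(i) $\iota(0)$ has positive entries, $\mu(\iota(x))=x$, and $G(\iota(0))$ is rational;*

*(ii) $G(\iota(x))=G(\iota(0))+\pi(x)+O(|x|^{D+1})$;*

*(iii) $G(h)\ge G(\iota(\mu(h)))$ for all $h$ near $\iota(0)$.*

*Proof.* Near a point with positive entries we have $z=h$, so we write costs as functions of $h$.

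*Case $p>1$.* Let $b$ be a common denominator of $\mathcal B$ and put $t=b^{-(m-n)}$. Since $q=m/(m-n)$, we have $t^q=b^{-m}$. So $k_\beta=\beta/t^q$ is a positive integer for each $\beta\in\mathcal B$. Let $\beta^*=\max\mathcal B$ and $K=k_{\beta^*}$.

Take $K$ states with bias $t-1$. Write their activations as $h_i=tu_i$, and let $\bar u$ be the mean of the $u_i$. Put $\iota(x)=t(1+x)\mathbf 1$ and $\mu(h)=\bar u-1$. At $\iota(x)$ the states cost $K(1+tx)^p$ in total. We add two kinds of tests.

- For each $i$, two *balancing tests* read all $K$ states, with $A=(1+\beta^*)(1\pm M(u_i-\bar u))$. At $\iota(x)$ the balancing tests cost $2K(1+\beta^*)\psi_{\beta^*,0}(x)$ in total, whatever the value of $M$.
- An *orbit* of type $(\beta,\epsilon,r)$, with $r>0$ rational, consists of $K$ tests. The $i$-th reads the $k_\beta$ cyclically consecutive states starting at $i$, with $A=(1+\beta)r^nu_i^\epsilon$. At $\iota(x)$ each has $H_v^p=(1+\beta(1+x)^q)^{p-1}$, so the orbit costs $K(1+\beta)r^m\psi_{\beta,\epsilon}(x)$.

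By Lemma 5, orbits realize every nonnegative rational multiple of $\psi_{\beta,\epsilon}$. The costs of the states and balancing tests have rational Taylor coefficients. By Lemma 8 we can therefore add orbits so that $\mathcal T(G\circ\iota)=\mathcal T\pi$. This gives (i) and (ii).

For (iii), let $G_0$ be the total cost when $M=0$, and put $e=u-\bar u\mathbf 1$. As a function of $u$, $G_0$ is smooth near $\mathbf 1$ and invariant under cyclic shifts. Its gradient at $\bar u\mathbf 1$ is thus a multiple of $\mathbf 1$, which is orthogonal to $e$. Hence $G_0(u)\ge G_0(\bar u\mathbf 1)-C\|e\|_2^2$ near $\mathbf 1$, for a constant $C$.

Since $p>1$, the function $(1+w)^p+(1-w)^p-2$ is at least a positive multiple of $w^2$ on $[-1/2,1/2]$. So $G\ge G_0+C'M^2\|e\|_2^2$ near $\mathbf 1$ whenever $M\|e\|_\infty\le1/2$, with $C'>0$ independent of $M$. Choose an integer $M$ with $C'M^2\ge C$. As $G=G_0$ when $e=0$, (iii) follows.

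*Case $p=1$.* Take $K=D$ states with bias $0$. Put $\iota(x)_a=2(1+ax)$ for $a=1,\dots,D$, and $\mu(h)=h_1/2-1$. For each $a$, add a test that reads only state $a$, with $A=2c_a+(|c_a|+1)h_a$. Near $\iota(0)$ it has $H_v=h_a$, so at $\iota(x)$ it costs $c_a/(1+ax)+|c_a|+1$. By the Vandermonde determinant,

$$\text{the vectors }\ \mathcal T\tfrac1{1+ax}=\big((-a)^i\big)_{i=1}^D,\quad a=1,\dots,D,\ \text{ form a basis of }\mathbb Q^D.\tag{3}$$

Suitable rationals $c_a$ therefore give (i) and (ii). The cost so far is Lipschitz near $\iota(0)$. Add tests that read all states, with $A=\pm M(h_a-\iota(\mu(h))_a)$. They vanish on the image of $\iota$, and cost at least $(M/3)\|h-\iota(\mu(h))\|_1$ near $\iota(0)$. A large $M$ gives (iii). ∎

**Final part of the argument.** Membership in $\exists\mathbb R$ is direct. Introduce variables for the parameters and activations of both realizations. Each power $|y|^p$ is the unique $c\ge0$ with $c^{2n}=y^{2m}$.

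For hardness, fix an even $d\ge\max\{10,3p\}$ and let $D=d+2$. For $\sigma=\pm1$, take the gadget $(G_\sigma,\iota_\sigma,\mu_\sigma)$ for $\pi=\sigma x^d+2x^{d+2}$, and put $\gamma_\sigma=G_\sigma(\iota_\sigma(0))$. These two gadgets depend only on $p$, so they are built into the reduction.

For reals $x,y$, put $w=x^{d+2}+|x-y|^p$. For a constant $C$ depending on $d$,

$$|x^d-y^d|\le C\big(|x|^{d-1}|x-y|+|x-y|^d\big)\le C\big(w^{\frac{d-1}{d+2}+\frac1p}+w^{d/p}\big).$$

Both exponents exceed $1$ because $d\ge3p$. So $|x^d-y^d|\le w$ for small $x,y$. By Lemma 9, $G_\sigma(h)\ge\gamma_\sigma+\sigma x^d+x^{d+2}$ near $\iota_\sigma(0)$, where $x=\mu_\sigma(h)$. Together these bounds give

$$G_\sigma(h)+|\mu_\sigma(h)-y|^p\ge\gamma_\sigma+\sigma y^d\tag{4}$$

for all $(h,y)$ in a neighborhood of $(\iota_\sigma(0),0)$ that depends only on $p$.

Given $P=\sum_j\sigma_j\ell_j^d$ from Lemma 6, build a scheme of depth $1$ as follows.

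- For each $j$, take a copy of the gadget for $\sigma_j$, with activations $h^{(j)}$ and base point $\iota_{\sigma_j}(0)$. Write $x_j=\mu_{\sigma_j}(h^{(j)})$ and $\xi=(x_1,\dots,x_k)$.
- For each $j$, add two tests that read all $V_0$ states, with $A=\pm(1+\|h^0\|_1+V_0)(x_j-\ell_j(\xi))$. On $Z(1)$ they together cost at least $|x_j-\ell_j(\xi)|^p$.
- Add a guard that reads no state, with $A=1$.

Put $\gamma=1+\sum_j\gamma_{\sigma_j}$. Recall that $|\ell_j(\xi)|\le\|\xi\|_\infty$. So there is a rational $\eta\in(0,1]$, depending only on $p$, such that on $Z(\eta)$ all activations are positive, $\|\xi\|_\infty\le1$, and (4) applies to every pair $(h^{(j)},\ell_j(\xi))$. Summing over $j$ gives

$$F\ge\gamma+P(\xi)\quad\text{on }Z(\eta).\tag{5}$$

Apply Lemma 7, which yields a network with two hidden layers.

**If $P$ is nonnegative, there is no witness.** This follows from (5) and Lemma 7(b).

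**If $P(\xi^*)<0$, there is a witness.** Set $h^{(j)}=\iota_{\sigma_j}(\ell_j(\varepsilon\xi^*))$. Then $\xi=\varepsilon\xi^*$, the linking tests cost nothing, and

$$F=\gamma+\varepsilon^dP(\xi^*)+O(\varepsilon^{d+2}).$$

For small $\varepsilon>0$ this point lies in $Z(\eta/2)$ and has $F<\gamma$, so Lemma 7(a) applies. ∎

### A.3 The proof of Corollary 2

We use repeated squaring, as in [16, Lemma 2.7]. Let $y_0=1/8$ and $\alpha_i=8^{-2^i}$, and define

$$S=\sum_{i=1}^r(y_i-y_{i-1}^2)^2,\qquad g(y_1,\dots,y_r)=64(1+y_r^2)S-y_r^2 .$$

At $y_i=\alpha_i$ we have $g<0$. We claim that $g\ge-2\alpha_r^2$ everywhere. Let $e=\max_i|y_i-y_{i-1}^2|$. If $e\ge1/8$, then $g>0$. Otherwise $|y_i|\le\alpha_i+2e$ by induction, because $(\alpha_i+2e)^2+e\le\alpha_{i+1}+2e$. Hence $y_r^2\le2\alpha_r^2+8S$, which proves the claim.

Apply the reduction to the integer polynomial $64g$. The resulting instance is not robust and has size $N=\mathrm{poly}(r)$. Moreover, $P\ge-128\alpha_r^2$ on the unit cube. By (5) and Lemma 7(b), every witness satisfies

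$$\delta^p-\|\theta'-\theta\|_p^p<128\alpha_r^2.\tag{6}$$

Let $\theta'$ be a rational witness of $b$ bits. Its score is a negative rational whose denominator divides the product of the denominators of the parameters, so the score is at most $-2^{-b}$. The score is $2^{\mathrm{poly}(N)}$-Lipschitz on the ball of realizations. Hence $\theta+(1-\lambda)(\theta'-\theta)$ is also a witness for some $\lambda=2^{-b-\mathrm{poly}(N)}$. For this witness the left-hand side of (6) is at least $\lambda$, as $\delta\ge1$. Thus $b\ge2^r-\mathrm{poly}(r)$. ∎

### A.4 The proof of Theorem 3

For part 1, membership follows from Theorem 1. For hardness, take $P$ from Lemma 6 with $d=10$. By Lemma 7, it suffices to build a dense scheme such that $F\ge\gamma$ on $Z(\eta)$ if $P$ is nonnegative, and $F<\gamma$ somewhere in $Z(\eta/2)$ otherwise.

**Hardness for $p=1$.** By (3), for each $\sigma=\pm1$ some rational combination of the functions $1/(1+ax)$, $a=1,\dots,d+2$, equals a constant plus $\sigma x^d+x^{d+2}+O(|x|^{d+3})$. Substituting $x=\ell_j(\xi)$ and summing over $j$ gives

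$$\Psi(\xi)=\sum_{i=1}^I\frac{c_i}{m_i(\xi)},$$

where each $m_i$ has the form $1+a\ell_j$. The difference $\Psi(\xi)-\Psi(0)$ equals $P(\xi)+O(\|\xi\|^{d+2})$. It is also at least $P(\xi)$ whenever $\|\xi\|_\infty\le\eta$, for a rational absolute constant $\eta\le1/24$.

The first layer has $k$ states with bias $0$, whose activations we write as $h_r=1/2+\xi^0_r$. Its guard is $1$, and it has the test $A=\sum_r(1-h_r)$.

Let $\Lambda\ge1$ be an integer to be fixed, and put $K=2\max_i|c_i-1|$. For $i=1,\dots,I$, layer $i+1$ has:

- $k$ states with activations written as $\Lambda^i(1+\xi^i_r)$, and nominal pre-activations $\Lambda^i(1+\xi^{i-1}_r)$;
- one state with activation written as $2\Lambda^i\mu_i$, and nominal pre-activation $2\Lambda^im_i(\xi^{i-1})$;
- the guard $2\Lambda^i$ and the test $A=2\Lambda^i(c_i-1+K\mu_i)$.

The base point has all $\xi^i=0$ and all $\mu_i=1$. On $Z(\eta)$, the first layer and its tests cost exactly $k+1$. The largest activation of layer $i+1$ is $2\Lambda^i\mu_i\in[1,3\Lambda^i]$, so its two tests cost $c_i/\mu_i+K$ together. The states beyond the first layer cost at least $\Lambda E/3$, where

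$$E=\sum_i\big(\|\xi^i-\xi^{i-1}\|_1+|\mu_i-m_i(\xi^{i-1})|\big).$$

We have $|\mu_i-m_i(\xi^0)|\le12E$, and both numbers are at least $1/2$. Thus $\sum_ic_i/\mu_i\ge\Psi(\xi^0)-48E\sum_i|c_i|$.

Choose $\Lambda\ge144\sum_i|c_i|$, and let $\gamma=k+1+IK+\Psi(0)$ be the cost at the base point. Then $F-\gamma\ge\Psi(\xi^0)-\Psi(0)$ on $Z(\eta)$, with equality when $E=0$. If $P$ is nonnegative, this gives $F\ge\gamma$. If $P(\xi^*)<0$, take $\xi^0=\varepsilon\xi^*$ and $E=0$ with $\varepsilon$ small.

**Hardness for $p=2$.** In this part, $\|\cdot\|$ is the Euclidean norm. A *sphere-gadget* is a pair of consecutive layers of equal width, with activations $h$ and $h'$. The first has the guard $1$ and a test $A=2h_i$ for each $i$. The second has nominal pre-activation $h$ and the guard $5/2$. For positive activations, these tests and the states of the second layer cost

$$\Phi(h,h')=\frac{\|h'-h\|^2+1+4\|h\|^2}{1+\|h\|^2}+\frac{25}{4(1+\|h'\|^2)}.$$

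**Lemma 10** (Sphere-gadget). *If $\|h\|=1$, then $\Phi(h,2h)=17/4$. There are absolute constants $\kappa,\eta_0>0$ such that, whenever $\|h\|$ and $\|h'\|$ are within $\eta_0$ of $1$ and $2$ respectively,*

$$\Phi(h,h')\ge\tfrac{17}4+\kappa\big((\|h\|-1)^2+\|h'-2h\|^2\big).$$

*Proof.* The first claim follows by substitution. For the second, write $h=(1+\alpha)u$ and $h'=(2+\beta)u'$ with unit vectors $u,u'$. Then

$$\|h'-h\|^2=(1+\beta-\alpha)^2+(1+\alpha)(2+\beta)\|u'-u\|^2 .$$

Expanding at $\alpha=\beta=0$ gives

$$\Phi=\frac{17}4+(\alpha-\beta)^2+\frac{\beta^2}{20}+O(|\alpha|^3+|\beta|^3)+\frac{(1+\alpha)(2+\beta)}{1+(1+\alpha)^2}\|u'-u\|^2.$$

The quadratic form in $(\alpha,\beta)$ is positive definite, and $\|h'-2h\|\le2|\alpha|+|\beta|+2\|u'-u\|$. ∎

*From monomials to spheres.* Let $y$ have a coordinate $y_\omega$ for each monomial $\omega$ in $\xi$ of degree $1,\dots,d$, and one more coordinate $y_0$. Let $w(y)$ be the linear form obtained from $P$ by replacing each $\omega$ with $y_\omega$. For each $\omega$ of degree at least $2$, fix a factorization $\omega=\omega'\omega''$ into nonconstant monomials and put $e_\omega=y_\omega-y_{\omega'}y_{\omega''}$.

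Let $Q_0=1+y_0+\|y\|^2$, and let $Q_1,\dots,Q_J$ be the polynomials $Q_0+e_\omega/4$. Each has $Q_j(0)=1$. Its homogenization in a new variable $\tau$ is at least $(\tau^2+\|y\|^2)/4$.

By rational $LDL^\top$ factorization and Lemma 5, write $Q_j-1/8=2\sum_{i=1}^IA_i^2$ with rational affine $A_i$. Pick a rational $c>0$, different from all $|A_i(0)|$, with $2Ic^2\le1/8$. Then

$$Q_j=\sum_i\big[(A_i+c)^2+(A_i-c)^2\big]+(1/8-2Ic^2).$$

Write the last constant as a sum of squares, and change signs inside the squares where needed. This gives, in polynomial time, $Q_j=\|U_j(y)\|^2$ for a rational affine map $U_j$ such that $U_j(0)$ has positive entries. The quadratic part of $Q_j$ is positive definite, so $U_j$ has a rational affine left inverse $V_j$.

*The scheme.* Its layers have activations $g,h_0,h_0',\dots,h_J,h_J',t$, in this order. Put $y^0=V_0(g)$ and $y^{j+1}=V_j(h_j'/2)$.

- Layer $g$ has zero biases and the guard $2$. Together they cost $\|g\|^2+4/(1+\|g\|^2)\ge3$, with equality when $\|g\|=1$.
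- Each pair $(h_j,h_j')$ is a sphere-gadget, and $h_j$ has nominal pre-activation $U_j(y^j)$.
- Layer $t$ is a single state with nominal pre-activation $-w(y^{J+1})$. Its guard is a constant $a>0$, fixed below.

The base point is $g=U_0(0)$, $h_j=U_j(0)$, $h_j'=2U_j(0)$, $t=0$. Choose $\eta$ of polynomial bit length so that on $Z(\eta)$ all activations except $t$ are positive, Lemma 10 applies, every layer has norm at most $3$, and all $\|y^j\|_\infty\le1$. Put $\gamma=3+17(J+1)/4+a^2$. On $Z(\eta)$,

$$F-\gamma=E-\frac{a^2t^2}{1+t^2}.\tag{7}$$

Here $E$ is the sum of the following nonnegative terms: the excess over $3$ in the first item, the excesses $\Phi(h_j,h_j')-17/4$, and the costs of the states in the layers $h_j$ and $t$. It does not depend on $a$.

*If $P$ is nonnegative.* Call a quantity *small* if its norm is at most $C\sqrt E$ on $Z(\eta)$, for a number $C$ computable in polynomial time from $w$ and the maps $U_j,V_j$. By Lemma 10 and the definition of cost, the quantities

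$$\|h_j\|-1,\qquad h_j'-2h_j,\qquad h_j-U_j(y^j),\qquad z_t+w(y^{J+1})$$

are small. Hence $Q_j(y^j)-1$ is small, and so is $y^{j+1}-y^j=V_j(h_j'/2)-V_j(U_j(y^j))$. Put $y=y^{J+1}$. It follows that every $Q_j(y)-1$, and therefore every $e_\omega(y)$, is small.

Let $\xi$ consist of the coordinates of $y$ indexed by monomials of degree one. By induction on the degree, $y_\omega-\omega(\xi)$ is small. We conclude that $|z_t+P(\xi)|\le C\sqrt E$, for a number $C\ge1$ computed without knowing the sign of $P$. Set $a=1/C$. If $P$ is nonnegative, then $t\le C\sqrt E$, and (7) gives $F\ge\gamma$.

*If $P$ takes a negative value.* By homogeneity, there are points $\xi$ arbitrarily close to $0$ with $P(\xi)<0$. Put $y_\omega=\omega(\xi)$, and let $y_0$ be the root near $0$ of the quadratic equation $y_0+\|y\|^2=0$. Then $Q_j(y)=1$ for all $j$. Set $g=U_0(y)$, $h_j=U_j(y)$, $h_j'=2h_j$ and $t=-P(\xi)>0$. For $\xi$ close enough to $0$, this point lies in $Z(\eta/2)$. It has $E=0$, so $F<\gamma$ by (7). This proves part 1.

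**Bounded depth.** NP-hardness follows from Theorem 4. For membership, we certify each of the two realizations separately.

Let $z$ list all pre-activations, including the score. By (1), $z$ is attainable if and only if $\sum_{l=1}^{L+1}X_l/Y_l\le\delta^p$, where

$$X_l=\|z_l-W_lh_{l-1}-b_l\|_p^p,\qquad Y_l=\|(h_{l-1},1)\|_q^p .$$

Here $W_l,b_l$ are the parameters of layer $l$, $h_0=x'$, and $h_l=(z_l)_+$.

Guess the signs of the hidden pre-activations. For $p=1$, also guess the signs of the entries of $z_l-W_lh_{l-1}-b_l$, and an entry of $(h_{l-1},1)$ of largest absolute value. The guesses impose weak linear inequalities, under which $X_l$ and $Y_l$ are polynomials of degree at most $2$.

Introduce variables $y_l,c_l$ with $y_l=Y_l$, $c_ly_l=X_l$ and $\sum_lc_l\le\delta^p$. Express a negative score by $sz_{L+1}=-1$ and $s\ge0$; a nonnegative score is a linear constraint. It remains to certify that a rational polyhedron meets a set $\mathcal V$ defined by at most $2L+3$ quadratic equations.

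We guess a face, in the spirit of [18]. If the intersection is nonempty, let $\Gamma$ be a minimal face that meets $\mathcal V$. Then $\mathcal V$ avoids the relative boundary of $\Gamma$. So $\Gamma$ contains an entire connected component of $\mathcal V\cap\operatorname{aff}\Gamma$.

Grigoriev and Pasechnik [7] show that, for a fixed number of rational quadratic equations, one can compute in polynomial time real univariate representations of points meeting every connected component of the real solution set. Guess the inequalities that are tight on $\Gamma$, and run their algorithm in rational coordinates on $\operatorname{aff}\Gamma$. Accept if one of the returned points satisfies all the linear inequalities. This last check is univariate sign determination and takes polynomial time. Hence the problem is in NP. ∎
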